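# Sample Complexity of Bounding and Identifying Joint Probabilities of Potential Outcomes under Monotonicity Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Hashimoto, Kawakami, and Tian (2026) bound joint probabilities of potential outcomes under probability-limited monotonicity assumptions and estimate the bounds at rate $N^{-1/2}$. We show that the constant in this rate can be exponentially large for every estimator. Suppose that each higher treatment harms at most a fraction $\epsilon$ of subjects relative to each lower one. With five treatments and $d_Y$ outcome levels, the required sample size is $\exp(\Theta(d_Y))$, even when the entire joint distribution is identified. With three outcome levels, $d_X$ treatments, and pair-specific fractions, it is $\exp(\Theta(d_X^2\log d_X))$ in the worst case. In contrast, polynomially many samples suffice if the assumption has a single term, compares only adjacent treatments, or limits pairwise harm for a binary outcome.

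## 1 INTRODUCTION

Experiments reveal the marginal distributions of potential outcomes (POs), but questions about benefit and attribution depend on their joint distribution. Monotonicity assumptions (MAs) narrow this gap. Examples are monotone treatment response (MTR; Manski, 1997), $\epsilon$-limited harm (Mueller and Pearl, 2023), and the monotonic incremental treatment effect (MITE; Zhang et al., 2025). Koch and Imai (2026) study identification under general support restrictions.

Hashimoto et al. (2026) place MTR, limited harm, and MITE in one family and compute sharp bounds by linear programming (LP). Their Theorem 4 gives the plug-in bounds an $O_p(N^{-1/2})$ error. Its constant is the size of a dual solution and is not quantified.

Li et al. (2022) and Cheng et al. (2026) give adequate sample sizes for bounds on probabilities of causation. Boushehrian et al. (2026) prove that sharp instrumental variable bounds need exponentially many terms, which concerns formula size rather than sample size. Voronin (2025) shows that LP values with an *estimated* constraint matrix have no uniformly consistent estimator, whereas our matrix is known and has 0/1 entries. Closest in spirit, Schulman and Srivastava (2016) construct large semi-Markovian models in which identification is severely ill-conditioned. We know of no earlier superpolynomial sample size lower bound for MAs.

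In this paper, we prove such lower bounds, match their exponents up to constant factors, and give classes of MAs that avoid them. Table 1 summarizes the results.

**Table 1:** Worst-case sample size for estimating sharp bounds to a small fixed accuracy.

| MA | Setting | Sample size |
|---|---|---|
| One term, e.g., MTR or MITE | Any | Polynomial |
| Pairwise terms forming a forest | Any | Polynomial |
| Pairwise limited harm | $d_Y=2$ | Polynomial |
| A fixed number of terms | $d_X=2$ | Polynomial |
| Four terms, worst case | $d_X=3$ | $\exp\Theta(d_Y)$ |
| Pairwise limited harm, common $\epsilon$ | Fixed $d_X\ge5$ | $\exp\Theta(d_Y)$ |
| Pairwise limited harm, worst-case budgets | Fixed $d_Y\ge3$ | $\exp\Theta(d_X^2\log d_X)$ |

## 2 MOTIVATING EXAMPLE

**Variables.** Consider a hypothetical trial with five levels of classroom support. The outcome is a score from 1009 to 1527, the scale of the STAR data analyzed by Hashimoto et al. (2026). Thus $d_X=5$ and $d_Y=519$. A researcher asks:

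> *"What fraction of students would score higher at support level 1 than at level 0?"*

**Assumptions.** The belief that more support rarely hurts can be expressed in three ways:

- (a) $\mathbb P(Y_0\le\dots\le Y_4)\ge0.95$;
- (b) $\mathbb P(Y_s\le Y_{s+1})\ge0.95$ for all $s$;
- (c) $\mathbb P(Y_s\le Y_t)\ge0.95$ for all $s<t$.

Under (a) or (b), the required sample size is polynomial in $d_Y$. Under (c), we construct one population in which the answer is identified and is at most 10%, and another in which it is at least 75%. A trial with $8\times10^{13}$ students per arm cannot reliably tell them apart.

## 3 NOTATIONS AND BACKGROUND

Let $[d]=\{0,\dots,d-1\}$, let $\mathbb I$ be the indicator function, and let TV denote total variation distance. A *type* is a value $y\in[d_Y]^{d_X}$ of $(Y_0,\dots,Y_{d_X-1})$. A *population* is a distribution $\pi$ on types, with marginals $\mu=(\mu_x)_{x\in[d_X]}$. We put
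$$\eta(\mu,\mu')=\sum_x\mathrm{TV}(\mu_x,\mu'_x).$$

**Monotonicity Assumptions.** We use Assumption 11 of Hashimoto et al. (2026) with lower probability limits, the form in all their experiments.

**Assumption 1 (MA with $W$ Terms).** $\pi(E_w)\ge1-\epsilon_w$ for $w=1,\dots,W$, where the *budgets* $\epsilon_w$ and the events
$$E_w=\{y:\underline D^{(w)}_{st}\le y_s-y_t\le\overline D^{(w)}_{st}\text{ for all }s>t\}$$
are known. Infinite limits are allowed.

The following special case is our main subject. Let $H_{st}=\{y:y_s>y_t\}$.

**Assumption 2 (Pairwise Limited Harm).** $\pi(H_{st})\le\epsilon_{st}$ for all $s<t$.

**Bounds and Identification.** Marginals are *compatible* if some population satisfying the MA has them. A *query* is $\lambda(\pi)=\sum_y g(y)\pi(y)$ with $0\le g\le1$. Its *sharp bounds* at $\mu$ are its minimum and maximum over populations that satisfy the MA and have marginals $\mu$. A population is *identified* if it is the only such population for its own marginals.

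**Sample Complexity.** We observe $N$ independent outcomes in each arm. Let $N^*(\delta)$ be the least $N$ such that, for every query, some estimator gives both sharp bounds to within $\delta$ with probability at least $2/3$ under every population satisfying the MA.

Two populations are *$N$-indistinguishable* if the laws of their data are at TV distance below $0.3$. No test is then correct with probability $2/3$ under both. If their sharp upper bounds for some query differ by more than $2\delta$, it follows that $N^*(\delta)>N$. This is Le Cam's two-point method.

## 4 LOWER BOUNDS WITH MONOTONICITY ASSUMPTIONS

All proofs are in Appendix A.

### 4.1 Many Outcome Levels

**Theorem 1 (Identified Populations).** *Let $d_X\ge5$, $0<\epsilon\le1/5$, $K\ge2$, and $d_Y\ge8K+28$. Under Assumption 2 with every $\epsilon_{st}=\epsilon$, there are populations $\pi^0,\pi^1$ such that:*

1. *both are identified;*
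2. *some type has probability $\epsilon/16$ under $\pi^0$ and probability $0$ under $\pi^1$;*
3. *they are $N$-indistinguishable for all $N\le4^K/\epsilon$.*

The marginals and budgets confine each population to a chain of types along the outcome scale. A perturbation of the marginals at one end doubles at every stage of the chain.

The resulting gap can be enlarged to almost the whole unit interval for the probability of benefit.

**Theorem 2 (Probability of Benefit).** *In the setting of Theorem 1, suppose also that $\epsilon<1/7$ and $d_Y\ge8K+28+\lceil16/\epsilon\rceil$. There are two populations satisfying the MA that are $N$-indistinguishable for all $N\le4^K/\epsilon$ and have the following properties. In the first, the sharp bounds on $\mathbb P(Y_0<Y_1)$ coincide and are at most $2\epsilon$. In the second, $\mathbb P(Y_0<Y_1)\ge1-5\epsilon$.*

Consider any confidence interval with 95% coverage throughout the model. At these sample sizes, under the first population, it contains all of $[2\epsilon,1-5\epsilon]$ with probability at least $0.6$. Section 2 is the case $\epsilon=0.05$, $K=21$.

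With increment limits, three treatments suffice.

**Theorem 3 (Three Treatments).** *Let $d_X=3$, $0<\epsilon\le1/5$, $K\ge2$, and $d_Y\ge8K+32$. Conclusions 1–3 of Theorem 1 hold for an MA with four terms and all budgets at most $\epsilon$.*

### 4.2 Many Treatments

**Theorem 4 (Three Outcome Levels).** *There is an absolute constant $c>0$ with the following property. For all sufficiently large $d_X$, all $d_Y\ge3$, and all $0<\epsilon<1$, there are budgets $\epsilon_{st}\le\epsilon$ and two populations satisfying Assumption 2 such that:*

1. *both are identified;*
2. *some event has probability $\epsilon$ under one and $0$ under the other;*
3. *they are $N$-indistinguishable for all $N\le\exp(c\,d_X^2\log d_X)$.*

For fixed $d_Y$, this exceeds every polynomial in the number $d_Y^{d_X}$ of types.

**Remark.** Theorems 1–4 also hold for observational data under exogeneity, and for combined data. Take $X$ uniform and independent of the POs. The feasible PO distributions are unchanged, and an observational sample can be simulated from the experimental samples. For combined data, $N$ counts the per-arm and observational sample sizes together.

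## 5 UPPER BOUNDS WITH MONOTONICITY ASSUMPTIONS

Let $\Lambda$ be the least constant with the following property. Whenever $\pi$ satisfies the MA and has marginals $\mu$, and $\mu'$ is compatible, some $\pi'$ satisfying the MA has marginals $\mu'$ and
$$\mathrm{TV}(\pi,\pi')\le\Lambda\,\eta(\mu,\mu').$$
This is a version of Hoffman's (1952) constant.

**Proposition 1.** $N^*(\delta)\le\lceil9\Lambda^2d_X^2d_Y/\delta^2\rceil$.

The estimator solves the LP at the compatible marginals nearest to the empirical ones, so its LP is always feasible.

**Theorem 5 (Stability).** *Under Assumption 1, let $R=d_Xd_Y+W$.*

1. *In general, $\Lambda\le R(d_X+W)^{R/2}$.*
2. *If $d_X=2$, then $\Lambda\le R^{W+1}$.*
3. *If $W=1$, then $\Lambda\le2d_X^2d_Y$.*
4. *If each term involves two treatments, and these pairs are distinct edges of a forest, then $\Lambda\le8d_Xd_Y$.*
5. *Under Assumption 2 with $d_Y=2$, $\Lambda\le d_X$.*

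Part 1 is the classical subdeterminant bound. It gives all three exponential upper bounds in Table 1. Theorems 1, 3, and 4 therefore show that MAs attain this generic bound up to a constant factor in the exponent. Parts 3 and 4 cover every MA in the real-data analyses of Hashimoto et al. (2026).

For other MAs, slack in the budgets restores stability, by the standard Slater-point argument (Robinson, 1975).

**Proposition 2.** *Suppose $\mu$ remains compatible when every budget is lowered by $\gamma\in(0,1]$. If $\eta(\mu,\mu')\le\gamma$, then $\mu'$ is compatible, and the sharp bounds at $\mu$ and $\mu'$ differ by at most $2\eta(\mu,\mu')/\gamma$.*

**Remark.** Hard instances must therefore lie near the smallest budgets that the data permit, the falsification frontier of Masten and Poirier (2021). This is the relevant region when monotonicity is relaxed only as far as necessary. Parts 2–5 of Theorem 5 hold on the frontier as well.

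## 6 CONCLUSION

Similar formulations of approximate monotonicity can have exponentially different statistical costs. A single budget for MTR, or budgets for adjacent treatments, gives polynomial sample complexity. Budgets for all pairs can identify a joint distribution that no trial of realistic size can recover.

Our lower bounds concern constructed worst cases and do not describe typical datasets. We have not determined the growth in $d_Y$ under Assumption 2 for three or four treatments, or the exact exponent when $d_X$ and $d_Y$ grow together.

## A PROOFS

We repeatedly use the fact that two variables with the same law, one almost surely at most the other, are almost surely equal. We write $\sigma^\pm$ for the positive and negative parts of a signed measure $\sigma$.

### A.1 A Doubling Chain

Write $\langle u,v,c\rangle$ for the type $(u,v,c-6,c-3,c)$. Put
$$c_k=4k+9\quad(0\le k\le K),\qquad c_{K+1}=4K+15,\qquad z=4K+9,\qquad w_k=(-2)^{k-K}\frac{\epsilon}{64}.$$
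We define a set $S$ of types, divided into stages, and a signed measure $\sigma$ on it.

Stage $k\le K$ consists of six types $\langle4k+i,4k+j,c_k\rangle$:

| $(i,j)$ | $(9,0)$ | $(9,2)$ | $(9,3)$ | $(3,3)$ | $(5,6)$ | $(7,8)$ |
|---|---|---|---|---|---|---|
| $\sigma/w_k$ | $-1$ | $-1$ | $-2$ | $2$ | $-2$ | $4$ |

In stage $K$ only, replace $(7,8)$ by $(9,9)$, keeping its weight. Call this type $y^*$, so that $\sigma(y^*)=\epsilon/16$.

Stage $K+1$ consists of four types $\langle u,v,c_{K+1}\rangle$:

| $(u,v)$ | $(c_{K+1},4K+4)$ | $(c_{K+1},4K+6)$ | $(c_{K+1},z)$ | $(z,z)$ |
|---|---|---|---|---|
| $\sigma/w_K$ | $2$ | $2$ | $-4$ | $0$ |

Call the last type $y^\circ$. It is nondecreasing, so it lies in no $H_{st}$.

On $S$, the coordinates $y_0$ and $y_1$ range over
$$\mathcal U=\{3,5,\dots,4K+5\}\cup\{z,c_{K+1}\},\qquad \mathcal V=\{0\le v\le4K+6:v\not\equiv1\bmod4\}\cup\{z\}.$$
Call $\langle u,v,c_k\rangle$ *admissible* if $u\in\mathcal U$, $v\in\mathcal V$, and $u,v\le c_k$. With $G(a)=\min\{\lfloor a/4\rfloor,K+1\}$, define
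$$\Phi(y)=\frac{y_4-y_0}{2}+G(y_2)-G(y_1)-3+3\,\mathbb I(y_0>y_1)+2\,\mathbb I(y_1>y_2)+2\,\mathbb I(y_1>y_3).$$

**Lemma 1.**

*(a) The marginals of $\sigma$ vanish except at $Y_0=3,5$ and $Y_1=0,2,4$. There they equal $w_0$ times $2,-2,-1,-1,2$, respectively.*

*(b) On admissible types, $\Phi\ge0$, with equality exactly on $S$.*

*(c) A signed measure on $S$ with zero marginals for $Y_0,Y_1,Y_4$ is zero.*

*Proof.* (a) Each stage has total weight zero, which handles $Y_2,Y_3,Y_4$. Since $w_k=-2w_{k-1}$, the following sums vanish:

| Level | Range | Total weight |
|---|---|---|
| $Y_0=4k+3$ | $1\le k\le K$ | $2w_k+4w_{k-1}$ |
| $Y_0=4k+5$ | $1\le k\le K$ | $-2w_k-4w_{k-1}$ |
| $Y_0=z$ | | $(-1-1-2+4)w_K$ |
| $Y_0=c_{K+1}$ | | $(2+2-4)w_K$ |
| $Y_1=4k$ | $2\le k\le K$ | $-w_k+4w_{k-2}$ |
| $Y_1=4k+2$ | $1\le k\le K$ | $-w_k-2w_{k-1}$ |
| $Y_1=4k+3$ | $0\le k\le K$ | $-2w_k+2w_k$ |
| $Y_1=4K+4$ | | $4w_{K-1}+2w_K$ |
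| $Y_1=4K+6$ | | $-2w_K+2w_K$ |
| $Y_1=z$ | | $4w_K-4w_K$ |

Each of the five remaining levels occurs in exactly one type, whose weight is the stated value.

(b) Take $\langle4k+i,4k+j,c_k\rangle$ with $k\le K$. Then $i$ is odd and $i,j\le9$. Put
$$\psi(j)=k-G(4k+j)+2\,\mathbb I(j>3)+2\,\mathbb I(j>6).$$
The possible values are:

| $j$ | $<0$ | $0,2,3$ | $4,6$ | $7$ (if $k<K$) | $8$ (if $k<K$) | $9$ (if $k=K$) |
|---|---|---|---|---|---|---|
| $\psi(j)$ | $\ge1$ | $0$ | $1$ | $3$ | $2$ | $3$ |

If $i>j$, then $\Phi=(9-i)/2+\psi(j)\ge0$. Equality holds exactly for $i=9$ and $j\in\{0,2,3\}$.

If $i\le j$, then $\Phi=(3-i)/2+\psi(j)$, which is positive for $j\le2$. For $j=3,4,6,7,8,9$, its minimum over odd $i\le j$ is $0,1,0,1,0,0$, respectively. The zeros are at $(3,3),(5,6),(7,8),(9,9)$.

Finally, take $\langle u,v,c_{K+1}\rangle$. Here $v\le z=y_2$. If $u=c_{K+1}$, then $\Phi=K+1-G(v)\ge0$, with equality exactly for $v\ge4K+4$. Otherwise $u\le z$, so $(y_4-y_0)/2\ge3$. Hence $\Phi\ge0$, with equality exactly for $u=v=z$.

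(c) Suppose the weights of all stages before $k\le K$ vanish. Consider in order the marginals at
$$Y_1=4k,\quad Y_1=4k+2,\quad Y_0=4k+3,\quad Y_1=4k+3,\quad Y_0=4k+5,\quad Y_4=c_k.$$
No later stage contributes to them. They force the six weights of stage $k$ to vanish, one at a time. For stage $K+1$, use $Y_1=4K+4$, $Y_1=4K+6$, $Y_0=z$, and $Y_4=c_{K+1}$. ∎

### A.2 Proof of Theorem 1

We may take $d_X=5$, since later POs can be fixed at the highest level.

**Construction.** Let $\beta$ put mass $\epsilon/20$ on each of the five types carrying the exceptional levels of Lemma 1(a). Take two copies $S_A,S_B$ of $S$. On $(S_A,S_B)$, put
$$(\sigma^++\beta,\ \sigma^-+\beta)\ \text{ for }\pi^0,\qquad(\sigma^-+\beta,\ \sigma^++\beta)\ \text{ for }\pi^1.$$
Since $\|\sigma\|_1<(24+8)\epsilon/64=\epsilon/2$, this uses mass less than $\epsilon$. Let $h_{st}<\epsilon$ be the resulting mass of $H_{st}$ over both copies. It is the same for both populations, and $h_{23}=h_{s4}=0$.

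Arrange the outcome scale as a bottom level, six consecutive blocks, and a top level. Two blocks hold $S_A$ and $S_B$, with the order of their levels preserved. Each needs $4K+9$ levels, because $S$ uses only $0,2,3,\dots,4K+6$ and $4K+9,4K+12,4K+15$. The other four blocks have two levels each, written $0<1$, and hold one padding type each:

| Type | Mass | Harm events containing it |
|---|---|---|
| $(1,0,1,1,1)$ | $\epsilon-h_{01}$ | $H_{01}$ |
| $(0,1,0,1,1)$ | $\epsilon-h_{12}$ | $H_{12}$ |
| $(0,1,1,0,1)$ | $\epsilon-h_{13}$ | $H_{13},H_{23}$ |
| $(0,0,1,0,1)$ | $h_{13}$ | $H_{23}$ |

Give mass $\epsilon$ to the type (top, top, top, top, bottom). Give the remaining mass $f\ge1-5\epsilon$ to $y^\circ$ in $S_A$. In total, $8K+28$ levels are used.

The events $H_{02}$ and $H_{03}$ have probability less than $\epsilon$. Every other $H_{st}$ has probability exactly $\epsilon$. Thus both populations satisfy the MA, and $y^*$ in $S_A$ gives conclusion 2.

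**Identification.** Let $\pi'$ satisfy the MA and have the marginals of $\pi\in\{\pi^0,\pi^1\}$. We argue under $\pi'$.

Only $Y_4$ takes the bottom level, and it does so with probability $\epsilon$. This event exhausts the budget of every $H_{s4}$. Outside it, $Y_s\le Y_4<\text{top}$ for all $s$. Since $\mathbb P(Y_s=\text{top})=\epsilon$ for $s<4$, the event consists exactly of the type (top, top, top, top, bottom).

Outside this event, the block index of $Y_s$ is at most that of $Y_4$, and the two indices have the same law. Hence all five POs lie in one block. In a padding block, each PO has only one possible value, so $\pi'=\pi$ there.

The padding types exhaust the budget of $H_{23}$. Thus $Y_2\le Y_3\le Y_4$ in the two main blocks. In the original coordinates of either block, write these POs as $c_a-6$, $c_b-3$, and $c_k$. Consecutive values of $c_k$ differ by at least 4, so $a\le b\le k$. These indices have the same law and are therefore equal. Every type of $\pi'$ in the main blocks is consequently admissible.

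Now integrate $\Phi$ over the two main blocks. Under $\pi$, the integral is zero. Under $\pi'$, the terms involving at most one coordinate have the same integrals. The masses of $H_{01},H_{12},H_{13}$ are at most the remaining budgets $h_{01},h_{12},h_{13}$, which are their masses under $\pi$. The integral under $\pi'$ is therefore at most zero. Lemma 1(b) confines this part of $\pi'$ to $S_A\cup S_B$, and Lemma 1(c) gives $\pi'=\pi$.

**Indistinguishability.** By Lemma 1(a), the marginals of $\pi^0$ and $\pi^1$ differ in ten entries. Each is at least $\epsilon/20$ under both populations, and the squared differences sum to $28w_0^2$. Hence
$$\sum_x\mathrm{KL}(\mu^0_x\,\|\,\mu^1_x)\le\sum_x\chi^2(\mu^0_x\,\|\,\mu^1_x)\le\frac{28w_0^2}{\epsilon/20}=\frac{560}{4096}\,\epsilon4^{-K}<\frac{\epsilon4^{-K}}7.$$
For $N\le4^K/\epsilon$, Pinsker's inequality bounds the TV distance between the data laws by $\sqrt{1/14}<0.3$. ∎

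### A.3 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Let $L=\lceil16/\epsilon\rceil$. In both populations of Theorem 1, split the level $z$ of $S_A$ into $z_0<\dots<z_L$. Divide the mass $f$ of $y^\circ$ equally among $Y_0=Y_1=z_i$ for $0\le i<L$. Replace every other occurrence of $z$, including the coordinate $y_2$ of $y^\circ$, by $z_L$. The harm probabilities and the divergence bound are unchanged.

Let $\pi'$ satisfy the MA and have the marginals of the refined $\pi^0$. Merging the $z_i$ cannot increase harm, so by Theorem 1 it turns $\pi'$ into the original $\pi^0$. Under $\pi^0$, the events $\{Y_0=z\}$ and $\{Y_1=z\}$ in $S_A$ coincide. Indeed, every type in just one of them has $\sigma<0$ and, since $K\ge2$, no $\beta$-mass.

The merged population already exhausts the budget of $H_{01}$. Hence $Y_0\le Y_1$ on this common event under $\pi'$. The two POs have the same law there, so they are equal there. It follows that
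$$\pi'(Y_0<Y_1)=\pi^0(Y_0<Y_1)\le h_{12}+(\epsilon-h_{12})+(\epsilon-h_{13})\le2\epsilon,$$
where we used that every type in $S$ with $y_0<y_1$ lies in $H_{12}$. The refined $\pi^0$ is the first population.

In the refined $\pi^1$, the last-stage type of $S_A$ with $(Y_0,Y_1)=(c_{K+1},z_L)$ has mass $\epsilon/16\ge f/L$. Move mass $f/L$ from it to $(c_{K+1},z_0)$. Also replace each piece $(z_i,z_i)$ of $y^\circ$ by $(z_i,z_{i+1})$. No marginal or harm probability changes, and now $\mathbb P(Y_0<Y_1)\ge f\ge1-5\epsilon$. This is the second population. ∎

*Proof of Theorem 3.* Represent $\langle u,v,c\rangle$ by $(Y_0,Y_1,Y_2)=(u,v,c)$, and translate the second copy by $4K+16$. Use the measures on $S_A,S_B$ from Appendix A.2, with all remaining mass on $y^\circ$ in $S_A$. Impose
$$\mathbb P(Y_0\le Y_2,\ Y_1\le Y_2)=1,\qquad\mathbb P(Y_1-Y_0\ge0)\ge1-h_{01},$$
$$\mathbb P(Y_2-Y_1\ge6)\ge1-h_{12},\qquad\mathbb P(Y_2-Y_1\ge3)\ge1-h_{13}.$$
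As before, the first term and the marginals force all three POs into the same copy, and hence force admissibility. The other terms bound exactly the three indicators in $\Phi$. The integral argument and the divergence bound of Appendix A.2 now apply unchanged. ∎

### A.4 Proof of Theorem 4

We encode an ill-conditioned linear system in a table, in the spirit of De Loera and Onn (2006), and then encode the table in POs.

**An ill-conditioned system.** Alon and Vu (1997) proved that the largest absolute value of an entry in the inverse of an invertible $q\times q$ matrix with 0/1 entries is $q^{(1/2+o(1))q}$. Take an extremal matrix $A$, permuted so that this entry is $\Gamma=(A^{-1})_{q1}$.

For unknowns $x(i,t)$ with $0\le i\le q$ and $1\le t\le q$, consider
$$\begin{aligned}\mathbb I(i=1)\,x(0,t)+\sum_{j=1}^qA_{ij}x(j,t)&=0&&(1\le i,t\le q),\\ x(q,t)+x(0,t+1)&=0&&(1\le t<q).\end{aligned}\tag{1}$$
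The solutions are the multiples of the vector
$$x(0,t)=\Gamma^{t-1},\qquad x(j,t)=-(A^{-1})_{j1}\Gamma^{t-1}\quad(j\ge1).$$
For this vector, $\|x\|_1\ge|\Gamma|^q$. Its entries with $t=1$ have absolute value at most $|\Gamma|$. They include both signs, by the equation with $i=t=1$.

**The table.** A *state* is $\omega=(i,t,a,b)$ with $a,b\in\{\pm1\}$. Place it in row $(i,t\bmod2,a)$ and column $(t,b)$ of a table. Cells with mismatched parity hold no state. Define
$$\tau(\omega)=\frac{\epsilon\,ab\,x(i,t)}{2\|x\|_1},$$
and let $\tau=0$ on empty cells. All row and column sums of $\tau$ vanish, and $\tau^\pm$ each have mass $\epsilon$. For each $(a,b)$, mark two states with $t=1$, one with $\tau>0$ and one with $\tau<0$.

For each $(a,b)$, every equation in (1) is a sum over a rectangle, that is, a set of rows times a set of columns. For the second equation, the rectangle is
$$\{(q,t\bmod2,a),\ (0,(t+1)\bmod2,a)\}\times\{(t,b),(t+1,b)\}.$$
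Call the row sets and column sets of these rectangles, together with all single rows and single columns, *sides*. The row sets depend on $t$ only through its parity. Hence the number of sides is at most
$$(4q+4)+2(q-1)+4(q+1)+2q=12q+6.$$

**The populations.** Assign to each state a type with the following coordinates, in order:

1. one coordinate equal to 1;
2. the indicators of the eight marked states;
3. for each side, the triple $(B,2B,1+B)$, where $B$ indicates that the state's row or column belongs to the side.

This uses at most $36q+27$ coordinates, with values in $\{0,1,2\}$. Take $q=\lfloor(d_X-27)/36\rfloor$. Let $\pi^\pm$ consist of $\tau^\pm$ on these types and mass $1-\epsilon$ on the all-zero type. Any remaining POs come last and equal 2 for everyone. Set
$$\epsilon_{st}=\max\{\pi^+(H_{st}),\pi^-(H_{st})\}\le\epsilon.$$

The support of $\tau^+$ gives conclusion 2. Since the row and column sums of $\tau$ vanish, only the eight indicators have different marginals under $\pi^+$ and $\pi^-$. Thus $\eta\le4\epsilon|\Gamma|^{1-q}$. The data laws are at TV distance at most $N\eta$, which gives conclusion 3.

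**Identification.** By symmetry, it suffices to consider $\pi'$ satisfying the MA with the marginals of $\pi^+$. Any inequality $Y_s\le Y_t$ with $s<t$ that holds in both populations has budget zero, so it holds under $\pi'$.

In particular, $Y_0$ is at most the third coordinate of each triple. Both vanish with probability $1-\epsilon$, so they vanish together. Each triple is nondecreasing, and each marked indicator is at most the first coordinate of the triple for its row. Thus $\{Y_0=0\}$ consists of the all-zero type.

We now work on the complementary event, of mass $\epsilon$. In each triple, the events that the first coordinate is 1, the second is 2, and the third is 2 are nested and equally likely. So each triple has the form $(B,2B,1+B)$.

Suppose that bit $B$ precedes bit $B'$, and that their joint law is the same under $\tau^+$ and $\tau^-$. We claim that it is also the same under $\pi'$.

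- The budget for $\{B>B'\}$ bounds the mass of $(B,B')=(1,0)$ from above by its true value.
- The budget for $\{1+B>B'\}$ bounds the mass of $(0,1)$ from below by its true value.
- The marginals fix the difference between these two masses.

Both masses therefore take their true values, which proves the claim.

The claim applies to any two row sides and to any two column sides. It also applies to the two sides of any rectangle on which $\tau$ sums to zero.

The single-row bits are consequently mutually exclusive. Their masses sum to $\epsilon$, so they define a row. Every other row bit is the correct function of this row, because its joint law with each single-row bit is preserved. The same holds for columns. Hence $\pi'$ induces a measure $\nu$ on the table. It vanishes on empty cells and agrees with $\tau^+$ on the total of every rectangle from (1).

For each $(a,b)$, the difference $\nu-\tau^+$ thus solves (1), so it equals $\theta_{ab}\tau$. At the negative marked state, $\nu\ge0$ gives $\theta_{ab}\le0$. The indicator of the positive marked state $\omega$ is at most both its row bit and its column bit. Hence $\nu(\omega)\ge\tau^+(\omega)$, which gives $\theta_{ab}\ge0$. Thus $\nu=\tau^+$.

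Finally, each marked indicator can equal 1 only at its own state, and it has the same mass as that state. It is therefore determined as well, and $\pi'=\pi^+$. ∎

### A.5 Proof of Theorem 5

Fix $\pi,\mu,\mu'$ as in the definition of $\Lambda$, and write $\eta=\eta(\mu,\mu')$.

**Parts 1 and 2.** Adding one slack variable per term writes the LP constraints as $Ap=b$, $p\ge0$. The 0/1 matrix $A$ has $R$ rows, and $\|b'-b\|_1=2\eta$. Let $\Delta\ge1$ be its largest absolute subdeterminant. Let $p$ represent $\pi$, and let $p'$ be feasible for $b'$.

Consider the solutions of $Av=b'-b$ whose coordinates are zero or have the sign of the corresponding coordinates of $p'-p$. They form a pointed polyhedron containing $p'-p$. Write $p'-p=v+r$, where $v$ is a convex combination of vertices and $r$ is a recession direction. Each coordinate of $v$ lies between 0 and that of $p'-p$, so $p+v$ is feasible for $b'$.

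Each vertex is supported on linearly independent columns. Cramer's rule gives $\|v\|_1\le2R\Delta\eta$, so $\Lambda\le R\Delta$.

Every column has at most $d_X+W$ ones, so Hadamard's inequality gives $\Delta\le(d_X+W)^{R/2}$. If $d_X=2$, the marginal rows form a bipartite incidence matrix, which is totally unimodular. Expanding a determinant along its at most $W$ other rows gives $\Delta\le R^W$.

**Trimming.** The remaining parts use one observation. Given a measure $\nu$, events $A_j$, and caps $a_j\ge0$, there is a measure $\rho\le\nu$ with $\rho(A_j)\le a_j$ that loses mass at most $\sum_j(\nu(A_j)-a_j)_+$. To obtain it, scale down on each event in turn. If $\rho$ is trimmed from $\pi$ and then completed to a population $\pi'\ge\rho$, the lost mass bounds $\mathrm{TV}(\pi,\pi')$.

**Part 3.** Write $E_1=\{y:y_s\le y_t+D_{st}\text{ for all }s\ne t\}$ with integer $D_{st}$. Let $F_x(a)=\pi(E_1,\,Y_x\le a)$. These functions equal 0 for $a<0$ and a common value $M$ for $a\ge d_Y-1$. For $a\in[d_Y]$, they satisfy
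$$0\le F_x(a)-F_x(a-1)\le\mu_x(a),\qquad F_s(a+D_{st})-F_t(a)\ge0,\qquad M\ge1-\epsilon_1.\tag{2}$$
Conversely, take distribution functions with equal total mass that satisfy the middle inequalities. Their quantile functions satisfy $Q_s\le Q_t+D_{st}$, so their quantile coupling is supported on $E_1$.

Regard the common value at negative arguments as one more variable. Then (2) is a system of difference constraints $\xi_j-\xi_i\le b_{ij}$, solved by $\xi=F$. Let $b'$ be the right-hand side for $\mu'$, and give the arc $i\to j$ length $b'_{ij}-(\xi_j-\xi_i)$. There is no negative cycle, because $\mu'$ is compatible. The negative lengths sum to at least $-\eta$.

Let $\ell_j\in[-\eta,0]$ be the least length of a path ending at $j$, allowing the empty path. Then $\xi+\ell$ solves the new system. After subtracting a constant, we obtain a solution $F'$ of (2) for $\mu'$ in which every difference of two variables has changed by at most $\eta$.

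For a measure on $E_1$, the $d_X^2d_Y$ differences in (2) are the masses of the events $\{Y_x=a\}$ and $\{Y_t>a,\ Y_s\le a+D_{st}\}$. Trim $\pi|_{E_1}$, using the differences of $F'$ as caps. This loses at most $d_X^2d_Y\eta$. Subtracting the trimmed distribution functions from $F'$ leaves all these differences nonnegative. Adding the quantile coupling of the remainder therefore gives a measure on $E_1$ with distribution functions $F'$ and mass at least $1-\epsilon_1$.

Next trim $\pi|_{E_1^c}$, with cap $\mu'_x(a)-F'_x(a)+F'_x(a-1)$ on $\{Y_x=a\}$. This loses at most $(d_Xd_Y+1)\eta$. Complete it with any coupling of the missing marginals. The total loss is at most $2d_X^2d_Y\eta$.

**Part 4.** For each edge $e$, apply Part 3 to the bivariate marginal $\pi_e$. This gives $\pi'_e$ that satisfies the term for $e$, has the new marginals, and has $\mathrm{TV}(\pi_e,\pi'_e)\le8d_Y\eta$.

Trim $\pi$ to $\rho$ with $\rho_e\le\pi'_e$ for all edges and $\rho_x\le\mu'_x$ for all treatments. The loss is at most $(8d_Y(d_X-1)+1)\eta$. The nonnegative measures $\pi'_e-\rho_e$ have the consistent marginals $\mu'_x-\rho_x$. They can therefore be glued along the forest into one joint measure. Add this measure to $\rho$.

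**Part 5.** Let $p_s=\mu_s(1)$ and $p'_s=\mu'_s(1)$. Trim $\pi$ to $\rho$ with $\rho_x\le\mu'_x$ and
$$\rho(Y_s=0,Y_t=1)\le\epsilon_{st}-(p'_s-p'_t)\qquad(s<t).$$
These caps are nonnegative because $\mu'$ is compatible. Since $\pi(Y_s=0,Y_t=1)\le\epsilon_{st}-(p_s-p_t)$, the loss is at most
$$\eta+\sum_{s<t}\big(|p_s-p'_s|+|p_t-p'_t|\big)=d_X\eta.$$
Complete $\rho$ by the quantile coupling of the missing marginals. For each pair, this adds mass to at most one of $(0,1)$ and $(1,0)$. Therefore
$$\pi'(H_{st})=\max\{\rho(H_{st}),\ p'_s-p'_t+\rho(Y_s=0,Y_t=1)\}\le\epsilon_{st}.\qquad∎$$

### A.6 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* By Cauchy–Schwarz, the empirical marginals satisfy $\mathbb E\,\eta(\hat\mu,\mu)\le\frac12d_X\sqrt{d_Y/N}$. A nearest compatible $\tilde\mu$ satisfies $\eta(\tilde\mu,\mu)\le2\eta(\hat\mu,\mu)$. By Markov's inequality, $\eta(\tilde\mu,\mu)\le3d_X\sqrt{d_Y/N}$ with probability at least $2/3$. Applying the definition of $\Lambda$ in both directions shows that both sharp bounds are $\Lambda$-Lipschitz in $\eta$ on compatible marginals. The stated sample size follows. ∎

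*Proof of Proposition 2.* Write $\eta=\eta(\mu,\mu')$ and $\theta=\eta/\gamma$. Let $\bar\pi$ have marginals $\mu$ and satisfy the lowered budgets. Applying a maximal coupling in each coordinate changes the marginals of any population from $\mu$ to $\mu'$, or back, at TV cost at most $\eta$.

Given a feasible population for $\mu$, first mix in $\bar\pi$ with weight $\theta$ and then change the marginals. Given one for $\mu'$, perform these steps in the reverse order. In either case, the $w$th violation probability is at most $\epsilon_w-\theta\gamma+\eta=\epsilon_w$. The total TV cost is at most $\theta+\eta\le2\eta/\gamma$, which bounds the change in any query. ∎
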